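# Choosing Which Examples to Label Does Not Help Junta Testing, Unless the Pool is Huge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active algorithm receives a pool of $u$ unlabeled uniformly random points of $\{\pm1\}^n$, and adaptively chooses which of them to have labeled by an unknown function $f$. How many labels does it need to test whether $f$ depends on only $k$ variables, or to find those variables? The known lower bound, $\Omega(k\log n)$, was exponentially far from the upper bound. For constant distance parameter and $k\le n^{1/4}$, we prove that the answer is
$$\Theta\left(\sqrt{2^k\log\binom nk}+\log\binom nk\right)$$
whenever $\log u\le\min\{n/k,\,n^{0.99}\}$. This is the cost of labeling random points, so choosing saves at most a constant factor. For larger pools, up to size $2^{0.49n}$, we determine the answer within a factor of $\mathrm{poly}(k,\log n)$.

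## 1 Introduction

A biobank may hold the genomes of a great many people, and have the money to examine only a few of them. Write $x\in\{\pm1\}^n$ for a genome and $f(x)\in\{\pm1\}$ for the outcome of the examination. We would like to know whether the outcome is decided by just $k$ positions, and which ones. We cannot manufacture genomes, but we can read all the ones on file and decide whom to call in next. This raises two questions:

1. Does the freedom to choose reduce the number of examinations?
2. How large must the biobank be before it does?

This is pool-based active learning, which Balcan, Blais, Blum, and Yang [BBBY12] brought to property testing. A *$(u,q)$-algorithm* sees a pool of $u$ independent uniform points of $\{\pm1\}^n$ and adaptively requests $f(x)$ for at most $q$ of them. A function is a *$k$-junta* if it depends on at most $k$ variables. Two functions are *$\varepsilon$-far* if they differ on more than an $\varepsilon$ fraction of inputs. There are two tasks, each to be solved with probability $2/3$:

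1. **Testing $k$-juntas:** Accept if $f$ is a $k$-junta, and reject if $f$ is $\varepsilon$-far from every $k$-junta.
2. **$k$-Feature selection:** Given a $k$-junta $f$, output a set $T$ of $k$ variables such that $f$ is within distance $\varepsilon$ of some function of $x_T$.

For pools of polynomial size, [BBBY12] proved that testing requires $\Omega(\log n)$ labels. Alon, Hod, and Weinstein [AHW16] raised this to $\Omega(k\log n)$ when $k$ is not too large, and we know of no better published bound.

The best upper bound is exponential in $k$, and it makes no use of the pool. Beretta, Harms, and Koch [BHK25] showed that the following algorithm solves both tasks when it is run on $O\big(\frac1\varepsilon(\sqrt{2^k\log\binom nk}+\log\binom nk)\big)$ random points. They also showed that this is optimal for *passive* algorithms, which do not choose their points.

> **Algorithm 1 (Label and eliminate).**
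> 1. Obtain the labels of some points.
> 2. Eliminate each $T\in\binom{[n]}k$ for which two of these points agree on $T$ and have different labels.
> 3. If some $T$ survives, output it (or accept, when testing). Otherwise reject.

We close the gap, by showing that there is no clever way to carry out the first step and no better algorithm.

> **Theorem 1.1 (Informal).** Unless the pool has more than about $2^{n/k}$ points, active junta testing and active feature selection both require $\Theta\big(\sqrt{2^k\log\binom nk}+\log\binom nk\big)$ labels. It is optimal to run Algorithm 1 on the first points of the pool.

### 1.1 How an Active Algorithm Might Have Won

Choosing points can make a large difference. A union of $d$ intervals can be tested actively with a constant number of labels, while passive testing needs $\Omega(\sqrt d)$ [BBBY12]. There are two reasons to expect something similar for juntas.

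1. Once $u\gg2^k$, the pool is full of pairs that agree on any given set $T$. So any one wrong set can be eliminated with $O(1)$ labels. A passive algorithm must wait $2^{k/2}$ labels for its first such pair.
2. For polynomial pools, a birthday argument does give a lower bound of $\Omega(2^{k/2})$. But after $c\sqrt{2^k\log\binom nk}$ random labels, only an $n^{-\Theta(k)}$ fraction of the sets is still alive, however small the constant $c$ is. The algorithm knows exactly which sets these are, and could aim its remaining labels at them.

A tight bound must show that this knowledge is useless.

### 1.2 The Big Picture: From Samples to Queries

The pool size interpolates between random samples and membership queries. With membership queries, juntas can be tested with $O(k\log k)$ labels [Bla09], so the exponential cost must disappear somewhere along the way. We can say where. For $|t|\le1$, let
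$$I(t):=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)} .$$
For $u\le2^{n/2}$, define $\mu,\nu\in[0,1]$ and $Q$ by
$$I(\mu)=\frac{\ln u}{n},\qquad I(\nu)=\frac{2\ln u}{n},\qquad Q:=\min\left\{\Big(\frac{2}{1+\mu^2}\Big)^{k/2},\ \Big(\frac2{1+\nu}\Big)^{k}\right\}.$$

> **Theorem 1.2.** Fix $\varepsilon,\gamma\in(0,1/2)$. Let $n$ be sufficiently large, $1\le k\le n^{1/4}$, and $2^kn\le u\le2^{(1/2-\gamma)n}$. For both $k$-junta testing and $k$-feature selection, $\Omega(Q/k^3)$ labels are necessary and $O(Q\,k\log n)$ labels are sufficient.

The two terms of $Q$ correspond to two strategies. The first labels large clusters of points around random centers. The second labels the closest pairs in the pool. Numerically, the second overtakes the first near $u=2^{0.096n}$, and its exponent tends to zero as $u$ approaches $2^{n/2}$.

When $\log u=o(n)$ we have $Q=2^{k/2}u^{-(1+o(1))k/n}$. So the threshold $\log u\approx n/k$ in Theorem 1.1 cannot be raised by more than a factor $O(\log(k\log n))$.

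All of our results are for constant $\varepsilon$, and we leave the following open.

> **Question 1.3.** How does the label complexity depend on $\varepsilon$, especially when the distribution is arbitrary?

### 1.3 Comparison to Other Classes and Models

One motivation for active testing in [BBBY12] is to find out cheaply whether a hypothesis class is worth learning. As a byproduct of our proof, we show that this is impossible for decision trees. See Appendix A.

> **Theorem 1.4.** Fix $\varepsilon,\gamma\in(0,1/2)$. Let $\log u\le n^{1-\gamma}$ and $2\le s\le n^{\gamma/5}$. Actively testing decision trees with at most $s$ leaves requires $\Omega(s\log n)$ labels.

This is tight. There are $n^{O(s)}$ such trees, so $O(s\log n)$ random examples suffice to test them and even to learn them. Earlier lower bounds were $\Omega(\log n)$ for active testers [BBBY12] and $\Omega(s/(\log s\log\log s))$ for distribution-free passive testers [BFH21]. With membership queries, $\widetilde O(s)$ labels suffice [Bsh20].

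### 1.4 Proof Overview

Here is the precise form of Theorem 1.1.

> **Theorem 1.5.** Fix $\varepsilon,\gamma\in(0,1/2)$. Let $n$ be sufficiently large, $1\le k\le n^{1/4}$, and $\log u\le\min\{n/k,\,n^{1-\gamma}\}$. Every $(u,q)$-algorithm for $k$-junta testing or $k$-feature selection has
> $$q=\Omega\left(\sqrt{2^k\log\binom nk}+\log\binom nk\right).$$

The upper bound of [BHK25] quoted above matches this as soon as the pool contains that many points. That upper bound holds under every distribution, so the theorem also settles the distribution-free active problem for these parameters.

Throughout, $\log$ has base 2 and implicit constants may depend on $\varepsilon$ and $\gamma$. The notation $o(1)$ refers to $n\to\infty$. We always assume $k\le n^{1/4}$, so $\log\binom nk=\Theta(k\log n)$. We set $I(t)=\infty$ for $|t|>1$. The power series shows that $y\mapsto I(\sqrt y)$ is convex, and that
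$$I(t)\ge I(t')+\tfrac12(t^2-t'^2)\qquad\text{for }t\ge t'\ge0.\tag{1}$$

#### 1.4.1 Upper Bounds

The pool is a random code. Its points come within correlation about $\mu$ of a typical center, and its closest pairs have correlation about $\nu$. Both quantities are familiar from coding theory (see e.g. [BF02]). We use the pool to simulate correlated samples and feed them to Algorithm 1.

#### 1.4.2 Testing & Feature Selection Lower Bounds

We start from the key idea of [BHK25]. View each junta as a ball, thrown into the bin given by its labels on the sample. If two random juntas rarely share a bin, then the bins are evenly filled and the labels look random. To bound the chance of sharing a bin, one trades the overlap of two variable sets against the probability of that overlap.

An active algorithm can certainly overfill a bin. However, it is enough that no bin is *underfilled*. Lower tails are small enough for a union bound over the algorithm's choices, which is the strategy of [BBBY12, AHW16]. That union bound can only handle fewer than $n$ points, and we have about $2^{k/2}$. We get around this in two ways.

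**Small juntas.** When $k=O(\log n)$, we first reveal most of the relevant variables. They separate almost all labeled points from each other, and separated points have independent labels. The balls-and-bins argument is then needed only for the few points that remain.

**Large juntas.** When $k\gg\log n$, we follow the likelihood of each variable set over time. For each forest on the pool, we track the total likelihood of the sets on which all of its edges agree. This is a martingale, and its increments are controlled by forests with one more edge. A downward induction then shows that the algorithm never learns enough to steer points into agreement. Bounding each level of a hierarchy by the next is in the spirit of Kim and Vu [KV00].

Both arguments use a geometric lemma, which bounds how often points selected from the pool can agree on random variables. That lemma also gives the lower bound in Theorem 1.2.

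## 2 Upper Bounds

In this section $u$ is as in Theorem 1.2. In particular, $\mu\le\nu\le1-\Omega(1)$.

### 2.1 Drawing Correlated Points from the Pool

A *$\rho$-copy* of $z$ is obtained by flipping each coordinate of $z$ independently with probability $(1-\rho)/2$. A *$\rho$-pair* is a uniform point together with a $\rho$-copy of it. Let $\mu':=\max\{0,\mu-2/k\}$ and $\nu':=\max\{0,\nu-2/k\}$.

> **Lemma 2.1.** Up to total variation error $o(1)$, one can select from the pool either $2^kn$ independent $\mu'$-copies of points fixed in advance, or $2^{k-1}n$ independent $\nu'$-pairs.

*Proof.* Split the pool into $R=2^kn$ parts, each of size at least $u/(2R)$, and use a fresh part for each output point. If the required correlation is 0, take the first point of the part.

Otherwise, to draw a $\mu'$-copy of $z$, sample $t\sim\mathrm{Bin}(n,\frac{1-\mu'}2)$ and choose a random point of the part at Hamming distance exactly $t$ from $z$. To draw a $\nu'$-pair, sample $t\sim\mathrm{Bin}(n,\frac{1-\nu'}2)$ and choose a random pair at distance exactly $t$, with one point from each of two parts. Given $t$ and the existence of a candidate, symmetry makes the result uniform among all points or pairs at that distance. So it suffices to show that candidates exist.

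Consider the case of a copy. By Hoeffding's inequality, $|1-2t/n|\le\mu-1/k$ except with probability $2e^{-n/(2k^2)}$. Then, by (1),
$$2^{-n}\binom nt\ \ge\ \frac{e^{-nI(1-2t/n)}}{n+1}\ \ge\ \frac{e^{n/(2k^2)}}{(n+1)\,u}.$$
For a pair, the same holds with $\nu$ and $u^2$ in place of $\mu$ and $u$.

In both cases the expected number of candidates is $e^{\Omega(\sqrt n)}$, and the candidate events are pairwise independent. By Chebyshev's inequality, each draw fails with probability $e^{-\Omega(\sqrt n)}$. There are only $e^{O(n^{1/4})}$ draws. ∎

### 2.2 Pairs and Clusters

Call a $k$-set $T$ *wrong* if $f$ is $\varepsilon$-far from every function of $x_T$. Algorithm 1 never eliminates a set containing all relevant variables. So it solves both tasks provided that it eliminates every wrong set. The following is the usual influence calculation from junta testing [FKRSS04].

**Proposition 2.2.** *A $\rho$-pair eliminates a given wrong set $T$ with probability at least $\varepsilon(1-\rho)\big(\frac{1+\rho}2\big)^k$.*

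*Proof.* The two points agree on $T$ with probability $(\frac{1+\rho}2)^k$. Given this, their labels differ with probability
$$\frac12\sum_{A\subseteq[n]}\hat f(A)^2\big(1-\rho^{|A\setminus T|}\big)\ \ge\ \frac{1-\rho}2\sum_{A\not\subseteq T}\hat f(A)^2\ =\ \frac{1-\rho}2\,\mathbb E\big[\mathrm{Var}(f\mid x_T)\big].$$
A random sign whose less likely value has probability $\alpha$ has variance at least $2\alpha$. So the last expectation is at least $2\varepsilon$. ∎

*Proof of the upper bound in Theorem 1.2.* We use the cheaper of two strategies. Replacing $\mu,\nu$ by $\mu',\nu'$ changes each term of $Q$ by only a constant factor.

**Pairs.** Label $O\big((\frac2{1+\nu'})^k\,k\log n\big)$ independent $\nu'$-pairs. By Proposition 2.2 and a union bound, every wrong set is eliminated with probability $0.9$.

**Clusters.** Let $p=(\frac{1+\mu'^2}2)^k$ and $m=\lceil2/\sqrt p\rceil$. A cluster consists of $m$ independent $\mu'$-copies of a uniform center. Any two of them form a $\mu'^2$-pair. So the number $N$ of pairs in the cluster that eliminate a given wrong set $T$ satisfies
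$$\mathbb E[N]\ge\tbinom m2\,p\,\varepsilon(1-\mu'^2)=\Omega(1).$$
Given the center, the restrictions of the points to $T$ are i.i.d. Two of them coincide with probability $p$, so three coincide with probability at most $p^{3/2}$. Therefore
$$\mathbb E[N^2]\le m^2p+m^3p^{3/2}+m^4p^2=O(1),$$
and $\mathbb P[N\ge1]\ge\mathbb E[N]^2/\mathbb E[N^2]=\Omega(1)$. It follows that $O(k\log n)$ independent clusters eliminate every wrong set with probability $0.9$.

The cheaper strategy uses $O(Q\,k\log n)\le2^kn$ points, which Lemma 2.1 supplies. ∎

## 3 Lower Bounds for Testing and Feature Selection

We identify pool points by their position in the pool. We will always have $q\le u$, so we may assume that the algorithm labels exactly $q$ different pool points. In the *coin experiment*, its requests are answered by independent uniform signs.

> **Definition 3.1 (Fooling).** A distribution $\pi$ over functions *fools* $(u,q)$-algorithms if, for each such algorithm, its output on $f\sim\pi$ and its output in the coin experiment are within total variation distance $1/10$.

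For points $X=(x_1,\dots,x_q)$ and labels $y\in\{\pm1\}^q$, define the *load* of bin $y$ as
$$\mathcal L(X,y):=2^q\,\mathbb P_{f\sim\pi}[f(X)=y]=\mathbb E_{f\sim\pi}\prod_{i=1}^q\big(1+y_if(x_i)\big).$$
Once the pool and the algorithm's random bits are fixed, the answers $y$ determine $X$. They have probability $2^{-q}$ in the coin experiment and $2^{-q}\mathcal L(X,y)$ under $\pi$. So the total variation distance is at most the expectation of $(1-\mathcal L)_+$ in the coin experiment. Hence
$$\mathcal L(X,y)\ge0.98\text{ with probability }1-o(1)\text{ in the coin experiment}\tag{2}$$
is a sufficient condition for fooling, if it holds for every deterministic algorithm.

The next two statements are routine, and we prove them in Appendix B.

> **Lemma 3.2.** Let $u=o(2^{n/2})$.
> 1. If a distribution over a class $\mathcal H$ with $\log|\mathcal H|=o(2^n)$ fools $(u,q)$-algorithms, then no $(u,q)$-algorithm tests $\mathcal H$.
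> 2. If a distribution over $(k-1)$-juntas fools $(u,q)$-algorithms, then no $(u,q)$-algorithm solves $k$-feature selection.
> 3. $1$-Feature selection requires $\Omega(\log n)$ labels.

Inner products are normalized. For vectors, $\langle x,v\rangle=\frac1n\sum_jx_jv_j$ and $\|v\|^2=\langle v,v\rangle$. For functions, $\langle f,g\rangle=\mathbb E[f(x)g(x)]$.

**Fact 3.3.**

- (a) For fixed $v\ne0$, $t\ge0$, and uniform $x$, we have $\mathbb P[\langle x,v\rangle\ge t\|v\|]\le e^{-nI(t)}$.
- (b) The mean $\bar x$ of $s$ independent uniform points satisfies $\mathbb P[\|\bar x\|\ge t]\le(s+1)^ne^{-snI(t)}$.
- (c) If $\xi,\xi'$ are independent sums of $s$ independent uniform signs and $|\theta|\le1/2$, then $\mathbb E[e^{\theta\xi\xi'/s}]\le e^{\theta^2}$.

### 3.1 Counting Collisions in a Pool

For a tuple $S\in[n]^\kappa$ of variables, two points *collide under $S$* if they agree on all variables of $S$. Write $\mathrm{coll}_S(X)$ for the number of colliding pairs in $X$. For uniform $S$, the points $x,x'$ collide with probability $\big(\frac{1+\langle x,x'\rangle}2\big)^\kappa$.

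> **Lemma 3.4.** Let $u\le2^{n/2}$. With probability $1-o(1)$ over the pool, every set $X$ of $q\le2^kn$ pool points and every $\kappa\le k$ satisfy
> $$\mathbb E_{S\sim[n]^\kappa}[\mathrm{coll}_S(X)]=O\left(q^2\Big(\frac{1+\mu^2}2\Big)^\kappa+k^3q\Big(\frac{1+\nu}2\Big)^\kappa\right).$$

*Proof.* Let $\tau=\mu^2+1/k$, $s=\lceil10k\ln(2k)\rceil$, and $d=320ks=O(k^3)$. Call two pool points *neighbors* if $\langle x,x'\rangle>\tau$. We show that the following hold with probability $1-o(1)$:

- (i) Every two pool points have $\langle x,x'\rangle\le\nu+1/k$.
- (ii) The mean $\bar x$ of every $s$ pool points has $\|\bar x\|^2\le\tau$.
- (iii) Every set $X$ of at most $2^kn$ pool points contains at most $d|X|$ pairs of neighbors.

The lemma follows from (i) and (iii) by summing separately over non-neighbors and neighbors, since $(1+1/k)^\kappa\le e$.

By Fact 3.3(a) and (1), item (i) fails with probability at most $u^2e^{-nI(\nu+1/k)}\le e^{-n/(2k^2)}$. Also by (1),
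$$e^{-nI(\sqrt\tau)}\le u^{-1}e^{-n/(2k)}.\tag{3}$$
So by Fact 3.3(b), item (ii) fails with probability at most $\big((s+1)e^{-s/(2k)}\big)^n\le2^{-n}$.

Suppose that (iii) fails. After repeatedly deleting points with at most $d$ neighbors, we are left with a nonempty $V\subseteq X$ in which every point has more than $d$ neighbors. Put each point of $V$ into $V_0$ independently with probability $1/(32k)$. Let $V_1$ consist of the points of $V\setminus V_0$ with at least $s$ neighbors in $V_0$.

Each point expects at least $10s\ge70$ neighbors in $V_0$. By Chebyshev's inequality, it lies outside $V_1$ with probability at most $\frac1{32}+\frac1{50}<\frac1{16}$. By Markov's inequality, some outcome has $|V_1|\ge|V|/2$ and $|V_0|\le|V|/(8k)$.

So if (ii) holds and (iii) fails, the pool contains the following configuration for some $1\le m\le2^kn$:

- disjoint sets $V_1,V_0$ with $|V_1|=m$ and $|V_0|\le m/(4k)$; and
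- for each $x\in V_1$, a choice of $s$ points of $V_0$ whose mean $\bar x$ satisfies $\langle x,\bar x\rangle>\tau\ge\sqrt\tau\,\|\bar x\|$.

There are at most $u^m$ choices of $V_1$. There are at most $(u+1)^{m/(4k)}\le e^{mn/(8k)}$ choices of $V_0$. The subsets of $V_0$ can be chosen in at most $(2^kn)^{sm}\le e^{mn/(8k)}$ ways, where we use $k\le n^{1/4}$.

Fix these choices and condition on the values of the points of $V_0$. The $m$ required events are independent. By Fact 3.3(a) and (3), each has probability at most $u^{-1}e^{-n/(2k)}$. So a configuration exists with probability at most $\sum_{m\ge1}e^{-mn/(4k)}=o(1)$. ∎

*Proof of the lower bound in Theorem 1.2.* Let $f(x)=h(x_S)$, where $S\in[n]^k$ and $h\colon\{\pm1\}^k\to\{\pm1\}$ are uniform. For any $S$ with no collisions in $X$, the labels of $X$ are uniform. So
$$\mathcal L(X,y)\ge1-\mathbb E_S[\mathrm{coll}_S(X)].$$
By Lemma 3.4, condition (2) holds for $q\le cQ/k^3$, where $c>0$ is a small constant. Now apply Lemma 3.2, noting that $Q$ changes by at most a factor 2 when $k$ is replaced by $k-1$. ∎

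We turn to Theorem 1.5, and write $D:=n^\gamma$. A larger pool can only help the algorithm, so we may assume
$$u\ge2^kn\qquad\text{and}\qquad\log u\le\min\{n/k,\ n/D\}.\tag{4}$$

**Corollary 3.5.** *Assume (4) and $2^{k/4}\le q\le2^kn$. Then the bound in Lemma 3.4 is $O(q^22^{-\kappa})$.*

*Proof.* By (1), $\mu^2\le2/k$ and $\nu=o(1)$. So $(1+\mu^2)^\kappa=O(1)$ and $k^3(1+\nu)^\kappa=O(2^{k/4})=O(q)$. ∎

### 3.2 A Balls & Bins Lemma for Pools

Split the variables into $b=\lfloor n/n_0\rfloor$ blocks of size $n_0$, ignoring any left over. Write $X^{(B)}$ for the restriction of the points $X$ to block $B$.

> **Lemma 3.6.** Let $\mathcal Z$ be a family of at most $u^{3m}$ nonnegative functions, each taking at most $m$ points of $\{\pm1\}^{n_0}$ as input. Suppose that each $Z\in\mathcal Z$ has $\mathbb E[Z]=1$ and $\mathbb E[Z^2]\le2$ on independent uniform inputs, and that $n_0m\log u=o(n)$. With probability $1-o(1)$, every $Z\in\mathcal Z$ and every tuple $X$ of different pool points satisfy
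> $$\frac1b\sum_BZ(X^{(B)})\ge0.99.$$

*Proof.* For fixed $Z$ and fixed positions in the pool, the $b$ terms are independent. Since $Z\ge0$, every $\theta>0$ satisfies
$$\mathbb E[e^{-\theta Z}]\le1-\theta+\tfrac12\theta^2\,\mathbb E[Z^2]\le e^{-\theta+\theta^2}.$$
With $\theta=1/200$, Markov's inequality bounds the failure probability by $e^{-b/40000}$. There are at most $u^{4m}=e^{o(b)}$ choices of $Z$ and $X$. ∎

The hypothesis of the next statement is the Unlikely Collisions condition of [BHK25], with 2 in place of $1+o(1)$.

**Corollary 3.7.** *Let $\pi_0$ be a distribution over balanced functions of $n_0$ variables, with $\mathbb E_{f,g\sim\pi_0}[(1+\langle f,g\rangle)^q]\le2$ for independent $f,g$. If $n_0q\log u=o(n)$, then applying $f\sim\pi_0$ to a uniformly random block fools $(u,q)$-algorithms.*

*Proof.* For $y\in\{\pm1\}^q$, let $Z_y(X)=\mathbb E_f\prod_i(1+y_if(x_i))$. The functions are balanced, so $\mathbb E[Z_y]=1$ and $\mathbb E[Z_y^2]=\mathbb E[(1+\langle f,g\rangle)^q]$. Since $\mathcal L(X,y)=\frac1b\sum_BZ_y(X^{(B)})$, Lemma 3.6 gives (2). ∎

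**Example 3.8 (Parities).** Assume (4) and $2^k<k\log n$, so that $k=O(\log\log n)$. Let a block consist of $k$ groups of $a=\lfloor D^{1/4}\rfloor$ variables. Let $f$ be the product of one random variable from each group. For $q=\lfloor k\log a\rfloor$ we have
$$\mathbb E[(1+\langle f,g\rangle)^q]\le1+2^qa^{-k}\le2,$$
and $n_0q=o(D)$. So these $k$-juntas fool algorithms with $q=\Omega(k\log n)$ labels.

In the next two subsections we assume (4) and set
$$q:=\big\lfloor c\sqrt{2^k\,k\log n}\big\rfloor$$
for a small constant $c>0$. For large $n$ we have $2^{k/4}\le q\le2^{k/2}n$, so Corollary 3.5 applies.

### 3.3 Lower Bound for Small Juntas

> **Proposition 3.9.** If $2^k\ge k\log n$ and $k\le100\log n$, then some distribution over $k$-juntas fools $(u,q)$-algorithms.

*Proof.* Set
$$r=\min\{k-1,\lfloor\tfrac1{10}\log D\rfloor\},\qquad a=\lfloor D^{1/4}\rfloor,\qquad\lambda=\min\{2^r/4,\ \tfrac r2\ln a\}.$$
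Then $r=\Omega(k)$. Whichever value $r$ takes, $2^r=\Omega(k\log n)$. Hence $\lambda=\Omega(k\log n)$.

**The distribution.** A block consists of one leading variable and $r$ groups of $a$ variables, so $n_0=1+ra$. Make the following choices uniformly and independently:

- a tuple $S\in[n]^{k-1-r}$;
- a block $B$, whose leading variable we call $\ell$;
- a tuple $T$ with one variable from each group of $B$;
- a function $h_z\colon\{\pm1\}^r\to\{\pm1\}$ for each $z\in\{\pm1\}^{k-1-r}$.

Let $f(x)=x_\ell\cdot h_{x_S}(x_T)$. This is a $k$-junta.

**Reducing the number of points.** Assume the pool satisfies Corollary 3.5, and fix any $X$ and $y$. The tuple $S$ partitions $X$ into classes according to the value of $x_S$. Different classes use independent functions $h_z$. So the load conditional on $S$ is the average over blocks of
$$Z=\mathbb E_T\prod_{\text{classes }C}\ \mathbb E_h\prod_{i\in C}\big(1+y_i\,x_{i,\ell}\,h(x_{i,T})\big).\tag{5}$$
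A class of size 1 contributes a factor of 1, and we discard it. The remaining classes satisfy $\sum_C|C|^2\le4\,\mathrm{coll}_S(X)$.

By Corollary 3.5, $\mathbb E_S[\mathrm{coll}_S(X)]=O(c^22^rk\log n)$. This is at most $2^r\lambda/400$ when $c$ is small. So at least 99% of the tuples $S$ satisfy
$$\sum_C|C|^2\le2^r\lambda.\tag{6}$$

Let $\mathcal Z$ be the family of all functions (5), over all labelings and all partitions that satisfy (6). This family does not depend on the pool. Each member takes at most $m=4^r\le D^{1/5}$ points of a block as input. We have $|\mathcal Z|\le u^{3m}$ and $n_0m=o(D)$.

If Lemma 3.6 applies to $\mathcal Z$, then with probability $1-o(1)$ we get $\mathcal L(X,y)\ge0.99^2$ for all $X$ and $y$, which proves (2). It remains to check the two moments.

**The moments.** On uniform inputs the signs $x_{i,\ell}$ are independent of everything else. So $\mathbb E[Z]=1$. Writing $h_T(x)=h(x_T)$, we also get
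$$\mathbb E[Z^2]=\mathbb E_{T,T'}\prod_C\mathbb E_{h,h'}\Big[\big(1+\langle h_T,h'_{T'}\rangle\big)^{|C|}\Big].$$
Suppose that $T$ and $T'$ share $\Delta$ variables, and let $s=2^{r-\Delta}$. Then
$$\langle h_T,h'_{T'}\rangle=2^{-r}\sum_{w\in\{\pm1\}^\Delta}\xi_w\xi'_w/s,$$
where $\xi_w$ and $\xi'_w$ are the sums of the $s$ values of $h$ and $h'$ in which the shared variables equal $w$. These sums are all independent.

By (6), $|C|2^{-r}\le\sqrt{\lambda2^{-r}}\le1/2$. So we may use $1+t\le e^t$ and Fact 3.3(c), which give
$$\prod_C\mathbb E_{h,h'}\Big[\big(1+\langle h_T,h'_{T'}\rangle\big)^{|C|}\Big]\le\prod_C\exp\big(|C|^22^{\Delta-2r}\big)\le\exp\big(\lambda2^{\Delta-r}\big).$$
Now we trade the overlap against its probability. We have $\Delta\sim\mathrm{Bin}(r,1/a)$, and convexity gives $2^{\Delta-r}\le2^{-r}+\Delta/r$. By the choice of $\lambda$,
$$\mathbb E[Z^2]\le e^{1/4}\,\mathbb E[a^{\Delta/2}]\le e^{1/4}\big(1+a^{-1/2}\big)^r\le2.\qquad∎$$

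### 3.4 Lower Bound for Large Juntas

> **Proposition 3.10.** If $k\ge100\log n$, then $f(x)=h(x_S)$, with $S\in[n]^k$ and $h$ uniform, fools $(u,q)$-algorithms.

*Proof.* Set
$$J=\lfloor\tfrac12\log D\rfloor,\qquad\Lambda=kJ/20=\Theta(k\log n),\qquad\beta=2^{-0.9k}.$$
A *forest* is an acyclic set of pairs of pool points. Its vertices are the endpoints of these pairs. It *collides under $S$* if all of its pairs do. The number of forests with at most $J$ edges is at most $(J+1)u^{2J}=\exp(O(n\log D/D))$.

**The pool.** Fix a forest $F$ with $j$ edges, where $1\le j\le J$. The number of variables on which all of its pairs agree is distributed as $\mathrm{Bin}(n,2^{-j})$. By the Chernoff bound, this exceeds $2^{-0.95j}n$ with probability $\exp(-\Omega(n/\sqrt D))$. So with probability $1-o(1)$, all such forests satisfy
$$\mathbb P_S[F\text{ collides under }S]\le2^{-0.95kj}.\tag{7}$$
Fix a pool that satisfies (7) and Corollary 3.5. Run a deterministic algorithm in the coin experiment, and let $(x_t,y_t)$ be its $t$-th point and label.

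**Weights.** Give each $S$ the initial weight $W_0(S)=1$. At time $t$, suppose that $x_t$ collides under $S$ with an earlier point, and that $\mathrm{coll}_S(x_1,\dots,x_t)\le\Lambda$. Let $x_i$ be the first such point, and set
$$W_t(S)=W_{t-1}(S)\,(1+y_iy_t).$$
In all other cases set $W_t(S)=W_{t-1}(S)$. Then $0\le W_t(S)\le2^\Lambda$, and
$$W_q(S)=2^q\,\mathbb P_h[f(X)=y\mid S]\qquad\text{whenever }\mathrm{coll}_S(X)\le\Lambda.\tag{8}$$
For a forest $F$, define
$$M_t(F):=\mathbb E_S\big[W_t(S)\cdot\mathbf 1[F\text{ collides under }S]\big].$$
We can write $M_t(F)-M_{t-1}(F)=y_t\,c_t(F)$, where $c_t(F)$ is determined by $y_1,\dots,y_{t-1}$. At every step, $M_t(F)\le2M_{t-1}(F)$.

Call time $t$ *ordinary for $F$* if $x_t$ is not a vertex of $F$. At such a time, adding any pair $\{x_i,x_t\}$ to $F$ gives a forest with one more edge. A weight changes only if $x_t$ collides with an earlier point, so
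$$|c_t(F)|\le\sum_{i<t}M_{t-1}\big(F+\{x_i,x_t\}\big).\tag{9}$$

**Concentration.** Let $F$ have $j$ edges, where $0\le j<J$. Let $N_t(F)$ be the sum of $y_{t'}c_{t'}(F)$ over the times $t'\le t$ that are ordinary for $F$ and have $|c_{t'}(F)|\le q\beta^{j+1}$. Both conditions are decided before $y_{t'}$ is drawn. So $N_t(F)$ is a martingale with increments at most $q\beta^{j+1}$.

By the maximal form of Azuma's inequality,
$$\max_{t\le q}|N_t(F)|\le A_j:=n\,q^{3/2}\beta^{j+1}\tag{10}$$
except with probability $2e^{-n^2/2}$. So with probability $1-o(1)$, (10) holds for all these forests at once. Assume that it does. Since $q\le2^{k/2}n$ and $2^{-0.05k}\le n^{-5}$, we have
$$A_j\le n^{-2}\,2^{-0.1k}\beta^j.\tag{11}$$

**Claim 3.11.** *Every forest $F$ with $1\le j\le J$ edges has $M_t(F)\le\beta^j$ for all $t$. If $j<J$, then moreover $M_t(F)\le4^j(M_0(F)+4A_j)$.*

*Proof of claim.* We use downward induction on $j$. For $j=J$, (7) gives $M_t(F)\le2^\Lambda2^{-0.95kJ}=\beta^J$.

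Let $j<J$. By (9) and the induction hypothesis, every ordinary time has $|c_t(F)|\le q\beta^{j+1}$, so it is counted in $N_t(F)$. By (10), $M_t(F)$ grows by at most $2A_j$ over any run of consecutive ordinary times.

There are at most $2j$ other times, and each at most doubles $M_t(F)$. A run followed by one of them takes a value $M$ to at most $2(M+2A_j)$, so it at most doubles $M+4A_j$. This proves the second bound.

For the first bound, (7) gives $4^jM_0(F)\le(4n^{-5})^j\beta^j\le\beta^j/2$. Since $4^j\le n$, (11) gives $4^{j+1}A_j\le\beta^j/2$. ∎

**The load.** Every time is ordinary for the empty forest. By (9) and the claim, every time is counted in $N_t(\emptyset)$. So
$$M_q(\emptyset)\ge1-A_0=1-o(1).$$
For a single pair $e$, the claim and (11) give $M_q(e)\le4M_0(e)+2^{-k}$. Summing over the pairs in $X$ and applying Corollary 3.5,
$$\mathbb E_S[W_q(S)\,\mathrm{coll}_S(X)]\le4\,\mathbb E_S[\mathrm{coll}_S(X)]+q^22^{-k}=O(c^2k\log n).$$
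Finally, by (8),
$$\mathcal L(X,y)\ \ge\ \mathbb E_S\big[W_q(S)\,\mathbf 1[\mathrm{coll}_S(X)\le\Lambda]\big]\ \ge\ M_q(\emptyset)-\frac{\mathbb E_S[W_q(S)\,\mathrm{coll}_S(X)]}{\Lambda}\ \ge\ 1-o(1)-O(c^2).$$
For small $c$, this proves (2). ∎

### 3.5 Completing the Proof

*Proof of Theorem 1.5.* If $2^k<k\log n$, then the claimed bound is $\Theta(k\log n)$, and Example 3.8 gives a fooling distribution over $k$-juntas. Otherwise the claimed bound is $\Theta(\sqrt{2^kk\log n})$, and Proposition 3.9 or 3.10 gives one. The lower bound for testing follows from Lemma 3.2(1).

For feature selection with $k\ge2$, use the fooling distribution over $(k-1)$-juntas together with Lemma 3.2(2). This loses only a constant factor. For $k=1$, use Lemma 3.2(3). ∎

## Appendix A. Lower Bound on Testing Decision Trees

*Proof of Theorem 1.4.* Enlarge the pool to $u=\lfloor2^{n/D}\rfloor$, where $D=n^\gamma$. Let $s'$ be the largest power of two with $s'\le s/2$, and let $a=\lfloor\sqrt D\rfloor$.

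A block has $\log s'$ address variables and $a$ further variables. For each of the $s'$ addresses, independently choose one of the further variables at random. The function reads the address and outputs the chosen variable. It is balanced, and it is computed by a tree with $2s'\le s$ leaves.

For two independent such functions, $s'\langle f,g\rangle\sim\mathrm{Bin}(s',1/a)$. Let $q=\lfloor\frac12s'\ln a\rfloor=\Omega(s\log n)$. Since $s'\le D^{1/5}$,
$$\mathbb E[(1+\langle f,g\rangle)^q]\le\big(1+e^{q/s'}/a\big)^{s'}\le e^{s'/\sqrt a}\le2.$$
Also $n_0q=O(D^{0.7}\log D)=o(D)$. The theorem follows from Corollary 3.7 and Lemma 3.2(1). ∎

## Appendix B. Missing Proofs from Section 3

*Proof of Lemma 3.2.* (1) By Hoeffding's inequality, a uniformly random function is $\varepsilon$-far from all of $\mathcal H$ except with probability $|\mathcal H|e^{-\Omega(2^n)}=o(1)$. With probability $1-o(1)$ the pool has no repeated value, and then the labels of a random function are independent coins. So a tester accepts with probability at most $1/3+o(1)$ in the coin experiment. It accepts with probability at least $2/3$ under the fooling distribution, a contradiction.

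(2) Draw $f'$ from the fooling distribution and $j\in[n]$ uniformly, and let $f(x)=x_jf'(x)$. This is a $k$-junta. For fixed $j$, running the selector on $f$ is a $(u,q)$-algorithm with access to $f'$.

In the coin experiment, the labels passed to the selector are still independent coins. Its output $T$ is then independent of $j$. So under the fooling distribution, $\mathbb P[j\in T]\le k/n+1/10$.

With probability at least $1-k/n$, the function $f'$ does not depend on variable $j$. If in addition $j\notin T$, then $f$ has distance exactly $1/2$ from every function of $x_T$. So the selector succeeds with probability at most $2k/n+1/10<2/3$.

(3) Given the pool and its random bits, the selector has at most $2^q$ possible outputs. On $f(x)=x_j$ with $j$ uniform, it therefore succeeds with probability at most $2^q/n$. ∎

*Proof of Fact 3.3.* (a) Scale $v$ so that $\|v\|=1$. The function $y\mapsto\ln\cosh\sqrt y$ is concave, so
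$$\ln\mathbb E\big[e^{\theta n\langle x,v\rangle}\big]=\sum_j\ln\cosh(\theta v_j)\le n\ln\cosh\theta.$$
Now use Markov's inequality and $\sup_{\theta\ge0}(\theta t-\ln\cosh\theta)=I(t)$.

(b) Each coordinate $\bar x_j$ has $s+1$ possible values, and takes the value $t$ with probability at most $e^{-sI(t)}$. Hence $\mathbb E[\exp(s\sum_jI(\bar x_j))]\le(s+1)^n$. By convexity of $y\mapsto I(\sqrt y)$, we have $\sum_jI(\bar x_j)\ge nI(\|\bar x\|)$. Apply Markov's inequality.

(c) The exponent is linear in each sign, and $\cosh t\le e^{t^2/2}$. So replacing the signs one at a time by standard Gaussians cannot decrease the expectation. For independent standard Gaussians $G,G'$ and $|\theta|\le1/2$, we have $\mathbb E[e^{\theta GG'}]=(1-\theta^2)^{-1/2}\le e^{\theta^2}$. ∎

## References

- [AHW16] N. Alon, R. Hod, and A. Weinstein. On active and passive testing. *Combinatorics, Probability and Computing*, 2016.
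- [BBBY12] M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012. arXiv:1111.0897.
- [BF02] A. Barg and G. D. Forney. Random codes: minimum distances and error exponents. *IEEE Transactions on Information Theory*, 2002.
- [BFH21] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021. arXiv:2012.03923.
- [BHK25] L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
- [Bla09] E. Blais. Testing juntas nearly optimally. *STOC*, 2009.
- [Bsh20] N. Bshouty. Almost optimal testers for concise representations. *RANDOM*, 2020. arXiv:1904.09958.
- [FKRSS04] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 2004.
- [KV00] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.
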